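\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Discontinuous Transitions at Finite $N$ in Spatially Coupled Planted Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider random Boolean constraint satisfaction models that are spatially coupled on $\mathbb Z^d$, with a fixed number $N$ of variables at each position. The constraints carry Gaussian weights generated from a planted assignment, so the system lies on the Nishimori line. We prove that for $d\geq 3$ every discontinuous transition of the mean field model at which exactly two phases coexist persists in this finite range system, provided that $N$ and the constraint density are large enough constants. The overlap jumps, the entropy has a kink, and the energy stays smooth. The point-to-set length diverges with an exponent between $1-\epsilon$ and $1$, where $\epsilon$ tends to zero as $N$ and the density grow. The result covers $K$-XORSAT for every $K\geq3$, which is a short range diluted $K$-spin glass, and $K$-SAT for large $K$. The proof rests on a finite size criterion for first order transitions in disordered systems whose average free entropy is convex and supermodular. It uses no symmetry between the phases and no expansion around either of them.
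\end{abstract}

\section{Introduction}

Spatial coupling turns a mean field model into an extended system. One places $N$ variables at each position of a chain and lets every constraint act inside a window of $w$ consecutive positions. The construction comes from coding theory \cite{KRU}, and Hassani, Macris and Urbanke \cite{HMU} carried it over to random constraint satisfaction problems. For $K$-SAT and coloring they proved that a long chain has the same free energy and ground state energy as the individual model. They found numerically that the clustering thresholds move up to the static ones, and they pointed to the analogy between condensation and the Kauzmann transition of structural glasses. In all these statements $N$ goes to infinity before the length of the chain does. The sharp transitions of the coupled system are therefore inherited from a mean field limit.

Here we keep $N$ fixed and replace the chain by $\mathbb Z^d$. The coupled ensemble is then an ordinary disordered spin system with finite range interactions, and it is no longer clear that it has a transition. This is a basic question for the random first order theory of glasses \cite{KTW}, \cite{BB}, which takes the mean field $p$-spin model as its starting point. The mosaic length of that theory has been computed in the Kac limit \cite{FM}, but what happens at finite range is debated; see \cite{CCP}, \cite{YM} and the review \cite{COT}. Krzakala and Zdeborov\'a \cite{KZ} proposed to study the question on the Nishimori line. They argued that a first order transition on this line would produce the glassy phenomenology in the equilibrium liquid, and they gave numerical evidence for one in a three-dimensional $5$-spin model.

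We prove that such transitions exist, and that they are the rule. Take any Boolean predicate, apply it with random negations, and weight the constraints by Gaussian couplings generated from a planted assignment. Suppose that the mean field model has a discontinuous transition at which exactly two phases coexist. Then for $d\geq3$, and for all sufficiently large but fixed $N$ and constraint density, the coupled system has a discontinuous transition nearby (theorem \ref{main}). Its point-to-set length diverges essentially like the inverse distance to the transition (theorem \ref{length}). We verify the two-phase condition for $K$-XORSAT with any $K\geq 3$ and for $K$-SAT with large $K$. We know of no earlier proof of such a transition in a short range model of $p$-spin type. Our results are static and concern the planted ensemble. At finite $N$ they do not transfer to couplings that are independent of any assignment.

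Two obstacles have to be overcome together. The first is that the phases are not small perturbations of ground states. Without disorder this is dealt with by the contour expansions of Lebowitz, Mazel and Presutti \cite{LMP}, or by the forbidden gap argument of Biskup and Chayes \cite{BC} when reflection positivity is available. The second obstacle is the disorder, which favors one phase or the other at random. In $d\leq2$ this effect rounds first order transitions \cite{IM}, \cite{AW}. The proofs that order survives in $d\geq3$ for the random field Ising model \cite{BK}, \cite{DZ}, \cite{DLX}, and the generalization in \cite{CZLZ}, use a symmetry that exchanges the phases. No symmetry exchanges a liquid and a glass.

We use a correlation inequality instead. If the temperature is allowed to depend on the position, the average free entropy is convex and supermodular. Suppose that at some scale the two phases could be interleaved at very small cost. Take many random translates of such a state and sort them pointwise. By supermodularity the total cost does not increase, and one of the sorted states has many more interfaces, at a comparable cost per interface. After enough repetitions we reach a density of interfaces that the previous scale forbids. In effect this shows that an interface of size $r$ costs almost $r^{d-1}$, which exceeds the fluctuation $r^{d/2}$ of the disorder when $d\geq3$. Taking maxima and minima of translates is a classical device for submodular energies (see e.g.\ \cite{CL}); the new step is to use it to amplify interfaces from one scale to the next. The outcome is a general finite size criterion (theorem \ref{criterion}), which requires no decay of correlations inside the phases.

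Section \ref{setting} defines the ensembles and states the results. The criterion is formulated in section \ref{crit} and proved in section \ref{critproof}. In section \ref{proofs} we check its hypotheses by interpolation. The two-phase condition for our examples is verified in appendix \ref{app}.

\section{General Setting}\label{setting}

\subsection{Individual ensemble $[N,K,\alpha]$.}

Fix a predicate $P:\{\pm1\}^K\to\{\pm1\}$, where the value $1$ means satisfied. There are $N$ variables $\sigma_i=\pm1$ and $M=\alpha N$ constraints, with $\alpha\geq1$. A constraint $c$ picks $K$ variables and $K$ signs, all independently and uniformly at random, and $\psi_c(\sigma)$ is the value of $P$ on the resulting literals. If two assignments have overlap $q=N^{-1}\sum_i\sigma_i\sigma_i'$, then
\begin{equation}
\E[\psi_c(\sigma)\psi_c(\sigma')]=\xi(q),\qquad \xi(q)=\sum_{S\subset\{1,\dots,K\}}\widehat P(S)^2q^{|S|},
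\end{equation}
where $\widehat P(S)$ are the Fourier coefficients of $P$.

We draw a uniform assignment $\sigma^*$ and give the constraints the weights $J_c=\beta\psi_c(\sigma^*)+g_c$, with independent standard Gaussians $g_c$. The Hamiltonian is $-\sum_cJ_c\psi_c(\sigma)$. Its Gibbs measure at inverse temperature $\beta$ is the conditional law of $\sigma^*$ given the weighted formula. Hence $\sigma^*$ can be exchanged with a Gibbs sample under the expectation, which is the {\it Nishimori identity}. The control parameter is $\lambda=\alpha\beta^2$.

For large $N$ and $\alpha$ the model is governed by the replica symmetric potential (see e.g.\ \cite{KM})
\begin{equation}\label{potential}
\Phi_\lambda(q)=\varphi(\lambda\xi'(q))-\lambda\bigl(q\xi'(q)-\xi(q)\bigr),\qquad q\in[0,1].
\end{equation}
Here $\varphi(s)=2\E\ln\cosh(s+\sqrt s\,g)-s$ with $g$ standard Gaussian, so that
\begin{equation}
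\varphi'(s)=\E\tanh(s+\sqrt s\,g),\qquad\varphi''(s)=\E\cosh^{-4}(s+\sqrt s\,g)>0 .
\end{equation}

\begin{Definition}[Two-phase condition]
The predicate satisfies the two-phase condition at $\lambda_*>0$ if $\Phi_{\lambda_*}$ has exactly two global maximizers $q_-<q_+$. We then set $m_\pm=\xi(q_\pm)$.
\end{Definition}

Under this condition $\xi$ is not affine, so $\xi$ and $\xi'$ are strictly increasing on $[0,1]$. Since
\begin{equation}\label{Phiprime}
\Phi'_\lambda(q)=\lambda\xi''(q)\bigl(\varphi'(\lambda\xi'(q))-q\bigr),
\end{equation}
every maximizer satisfies $q=\varphi'(\lambda\xi'(q))$, and at such a point $\partial_\lambda\Phi_\lambda(q)=\xi(q)$. Thus $\max_q\Phi_\lambda(q)$ has left and right derivatives $m_-<m_+$ at $\lambda_*$. Conversely, a kink of this function fails the condition only if three or more phases coexist.

\subsection{Coupled ensemble $[N,K,\alpha,w,L]$ in dimension $d$.}

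The positions form the torus $\T_L=(\mathbb Z/L\mathbb Z)^d$. Each position $z$ carries $N$ variables $\sigma_{iz}$ and $M$ constraints $\psi_{cz}$. A constraint at $z$ picks its variables uniformly among those in the window $z+\{0,\dots,w-1\}^d$, where $w\geq2$ is fixed. For $d=1$ this is the geometry of the periodic chain of \cite{HMU}. We need three overlaps:
\begin{equation}
q_y=\frac1N\sum_i\sigma_{iy}\sigma'_{iy},\qquad
\bar q_z=\frac1{w^d}\sum_{y\in z+\{0,\dots,w-1\}^d}q_y,\qquad
m_z=\frac1M\sum_c\psi_{cz}(\sigma)\psi_{cz}(\sigma').
\end{equation}
Unless stated otherwise, they are evaluated at $\sigma'=\sigma^*$.

It is essential for the proof to let the temperature depend on the position. Given a {\it field} $h=(h_z)$ of nonnegative numbers, set $\beta_z^2=h_z/\alpha$ and $J_{cz}=\beta_z\psi_{cz}(\sigma^*)+g_{cz}$, and define
\begin{equation}\label{Z}
Z=2^{-NL^d}\sum_\sigma\exp\sum_{z,c}\Bigl(\beta_zJ_{cz}\psi_{cz}(\sigma)-\frac{\beta_z^2}2\Bigr),\qquad F_L(h)=\frac2N\E\ln Z .
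\end{equation}
The model of interest is $h\equiv\lambda$. Gibbs averages are denoted by $\langle-\rangle$. Gaussian integration by parts and the Nishimori identity give the standard formulas \cite{MNC}, \cite{PP}
\begin{align}
\frac{\partial F_L}{\partial h_z}&=\E\langle m_z\rangle=\frac1M\sum_c\E\langle\psi_{cz}\rangle^2\in[0,1],\label{first}\\
\frac{\partial^2F_L}{\partial h_z\partial h_y}&=\frac N{M^2}\sum_{c,c'}\E\bigl(\langle\psi_{cz}\psi_{c'y}\rangle-\langle\psi_{cz}\rangle\langle\psi_{c'y}\rangle\bigr)^2.\label{second}
\end{align}
The Hessian has nonnegative entries. It is also positive semidefinite, because so is the entrywise square of a covariance matrix. The formulas remain valid if some planted values are revealed, and revealing more of them increases \eqref{first}.

Setting $h_z=0$ on walls of thickness $w$ cuts the torus into independent cubes, and by \eqref{first} it changes $F_L$ by at most $\lambda$ per position in the walls. Therefore the free entropy $f(\lambda)=\lim_{L\to\infty}L^{-d}F_L(\lambda)$ exists, is convex, and satisfies
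\begin{equation}\label{cut}
|L^{-d}F_L(\lambda)-f(\lambda)|\leq C/L,
\end{equation}
with $C$ independent of $N$ and $\alpha$ for $\lambda$ in a bounded range. Wherever it exists, $f'(\lambda)$ is the limiting mean overlap $m_z$ of two independent Gibbs samples.

\subsection{$K$-XORSAT and $K$-SAT.}

{\it The $K$-XORSAT problem.} Here $P$ is the product of its arguments and $\xi(q)=q^K$. After a gauge transformation the model is a diluted $K$-spin glass whose couplings are independent Gaussians of mean $\beta$ and variance one.

\vskip0.15cm
\noindent{\it The $K$-SAT problem.} Here $P=-1$ on a single input, and $\xi(q)=1-2^{2-K}+4^{1-K}(1+q)^K$.

\begin{Proposition}[Examples]\label{examples}
The two-phase condition holds at some $\lambda_*$ for $K$-XORSAT with every $K\geq3$, where $q_-=0$, and for $K$-SAT with every sufficiently large $K$.
\end{Proposition}

\subsection{Static phase transition at finite $N$}

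In the two theorems below, $d\geq3$ and $w\geq2$ are fixed, and the predicate satisfies the two-phase condition at $\lambda_*$. The only limit taken is $L\to\infty$. We write $f'(\lambda\pm)$ for the one-sided derivatives.

\begin{Theorem}[Jump of the overlap]\label{main}
For every $\epsilon>0$ there are $N_0$ and $\alpha_0$ such that the following holds whenever $N\geq N_0$ and $\alpha\geq\alpha_0$. There is a threshold $\lambda_c$ with
\begin{equation}
|\lambda_c-\lambda_*|\leq\epsilon,\qquad|f'(\lambda_c-)-m_-|\leq\epsilon,\qquad|f'(\lambda_c+)-m_+|\leq\epsilon .
\end{equation}
In particular, for small $\epsilon$ the free entropy is not differentiable at $\lambda_c$.
\end{Theorem}

\noindent{\bf Remark about the thermodynamics.} The Nishimori identity gives $\E\langle J_{cz}\psi_{cz}\rangle=\beta$, so the energy is smooth and there is no latent heat. The Gibbs entropy per variable tends to $\ln2-\frac12(\lambda-f(\lambda))$, which is continuous and has a kink at $\lambda_c$. Together with the jump of the overlap, these are the static features of the mean field Kauzmann transition.
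\vskip0.25cm

The point-to-set correlation \cite{BB}, \cite{MS} is defined as follows. Draw $\sigma$ from the Gibbs measure. Draw $\sigma'$ from the same measure conditioned to agree with $\sigma$ outside the cube $B_\ell=[-\ell,\ell]^d$. Set $\mathcal C(\ell,\lambda)=\E\, m_0(\sigma,\sigma')$. By the Nishimori identity this equals $\E\langle m_0\rangle$ when $\sigma^*$ is revealed outside $B_\ell$. It is therefore independent of $L$ for large $L$, nonincreasing in $\ell$, and nondecreasing in $\lambda$. The {\it point-to-set length} $\ell(\lambda)$ is the smallest $\ell$ with $\mathcal C(\ell,\lambda)\leq\frac12(m_-+m_+)$.

\begin{Theorem}[Divergence of the point-to-set length]\label{length}
For every small $\epsilon>0$ the constants $N_0,\alpha_0$ of theorem \ref{main} can be chosen so that, in addition, $\ell(\lambda)=\infty$ for $\lambda\geq\lambda_c$, and
\begin{equation}
(\lambda_c-\lambda)^{-1+\epsilon}\leq\ell(\lambda)\leq C(\lambda_c-\lambda)^{-1}
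\end{equation}
for all $\lambda<\lambda_c$ close enough to $\lambda_c$.
\end{Theorem}

\noindent{\bf Remark about the dimension.} The rounding theorem of \cite{AW} leads one to expect no jump at finite $N$ when $d\leq2$. We do not prove or use this.

\section{A Finite Size Criterion}\label{crit}

Consider a sequence of disordered spin systems, indexed by a parameter $\nu\to\infty$ that we suppress from the notation. Each system is defined on the tori $\T_L$, for all fields with values in an interval $I=[t_*-\zeta_0,t_*+\zeta_0]$. From now on, sides of tori and of cubes are powers of two, at least $10w$. A cube of side $T$ is identified with $\T_T$ when we evaluate $F_T$. The whole torus, with any choice of corner, counts as a cube. Distances and norms $\|\cdot\|$ are in the supremum sense.

The disorder at different positions is independent. For a cube $\Lambda$, let $\Lambda^+$ be the set of positions within distance $w$ of $\Lambda$. We are given observables $X_z$, where $X_z$ depends on the spins only within distance $w$ of $z$. The observables in $\Lambda$, and the Gibbs law $\mu^\tau_\Lambda$ of the spins in $\Lambda^+$ given the values $\tau$ of the other spins, depend on the disorder only within distance $2w$ of $\Lambda$.

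We write $\Prob_h$ and $\E_h$ for the joint law of the disorder and a Gibbs sample. For an event $\mathcal A$ concerning $(X_z)_{z\in\Lambda}$ we set
\begin{equation}
\Prob^*_\Lambda(\mathcal A)=\E\max_\tau\mu^\tau_\Lambda(\mathcal A).
\end{equation}
This set function is subadditive and dominates $\Prob_h$. If $\mathcal A_1,\mathcal A_2$ concern subcubes $\Lambda_1,\Lambda_2$ of $\Lambda$ at distance more than $4w$, then successive conditioning and independence give
\begin{equation}\label{product}
\Prob^*_\Lambda(\mathcal A_1\cap\mathcal A_2)\leq\Prob^*_{\Lambda_1}(\mathcal A_1)\,\Prob^*_{\Lambda_2}(\mathcal A_2).
\end{equation}

A nearest neighbor edge $\{z,z'\}$ is {\it $\theta$-regular} if $X_z$ and $X_{z'}$ are both within $\theta$ of $0$, or both within $\theta$ of $1$. Our hypotheses involve a constant $C_0\geq1$, independent of $\nu$, with $|X_z|,|X_z-1|\leq C_0$.

\begin{itemize}
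\item[(A1)] {\it Convexity and supermodularity.} There are translation invariant $C^2$ functions $F_L(h)$ with $\partial F_L/\partial h_z=\E_hX_z$, whose Hessians are positive semidefinite and have nonnegative entries. For constant fields, $L^{-d}F_L(t)\to f(t)$.
\item[(A2)] {\it Locality and concentration.} For every cube $\Lambda$ of side $T$, all fields $h,h'$ and all $u\in(0,1]$, the system with field $h$ satisfies
\begin{multline*}
\Prob^*_\Lambda\Bigl(\sum_{z\in\Lambda}(h'_z-h_z)X_z>F_T(h')-F_T(h)+T^d\bigl(u+\tfrac{C_0}T+C_0\|h'-h\|^2\bigr)\Bigr)\\ \leq C_0e^{-u^2T^d/C_0}.
\end{multline*}
\item[(A3)] {\it Two phases in cubes of fixed size.} For each $\theta>0$ there is $C_\theta$ such that for all fixed $T$ and $\zeta\in(0,\zeta_0]$, as $\nu\to\infty$,
$$
\Prob^*_\Lambda\bigl(\text{more than $C_\theta(\zeta+1/T)T^d$ edges of $\Lambda$ are not $\theta$-regular}\bigr)\to0,
$$
uniformly over $L$, cubes $\Lambda$ of side $T$, and fields with $\|h-t_*\|\leq\zeta$.
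\item[(A4)] {\it Both phases occur.} As $\nu\to\infty$, $f$ converges pointwise on $I$ to a function with left derivative $0$ and right derivative $1$ at $t_*$.
\end{itemize}

\begin{Theorem}[Criterion for a first order transition]\label{criterion}
Let $d\geq3$ and assume (A1)--(A4). For every $\theta>0$ and all large $\nu$ there is $t_c$ with $|t_c-t_*|\leq\theta$, $|f'(t_c-)|\leq\theta$ and $|f'(t_c+)-1|\leq\theta$.
\end{Theorem}

\section{Proof of theorem \ref{criterion}}\label{critproof}

\subsection{Scales and induction hypothesis}

Fix $a\in(0,1/10]$ and put $b=a/14$. We choose the remaining constants in the following order:
\begin{equation}\label{constants}
A=1536\,C_0,\qquad \kappa\in\mathbb N\ \text{ with }\ \frac{\sqrt\kappa}{48}\geq A^{2/b},\qquad 0<\theta\leq\frac1{96\kappa},
\end{equation}
then a large power of two $r_0$, and finally a large $\nu$. It is enough to prove the theorem for such $\theta$. Constants $C,C_1,c$ may depend on everything chosen before $r_0$.

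Let $n_k$ be the power of two in $[r_k^a,2r_k^a)$, and let $r_{k+1}=n_kr_k$. Let $p_k$ be the power of two in $(n_k^{-b}/2,n_k^{-b}]$, and set
\begin{equation}
\Delta_k=r_{k+1}^{-1-7b},\qquad\eta_k=n_k^{-3b},\qquad\gamma_k=\eta_k/n_k,\qquad\pi_k=n_k^{-4d}.
\end{equation}
We have $n_k\leq n_{k+1}\leq2n_k^{1+a}$. Since $(1+a)^2(1+7b)\leq1+3a<3/2$, we also have
\begin{equation}\label{imryma}
\Delta_{k+1}\geq c\,r_k^{-1-3a}\geq r_k^{-3/2}.
\end{equation}
Put $\theta_0=\theta/2$ and $\theta_{k+1}=\theta_k+C_0(p_k+\eta_k)$. For large $r_0$ we have $\theta_k\leq\theta$ for all $k$, and $2\Delta_0\leq\min(\zeta_0,\theta)$.

A cube of side $r_k$ is a {\it $k$-block}. It is {\it high} if the average of $|X_z-1|$ over it is at most $\theta_k$, {\it low} if the average of $|X_z|$ is at most $\theta_k$, and {\it impure} otherwise. For a larger cube $\Lambda$, let $U_k(\Lambda)$ be the fraction of impure blocks among the $k$-blocks that tile it.

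\begin{Proposition}[Purity at all scales]\label{purity}
Let $|t-t_*|\leq\Delta_0$. For every $k\geq0$ and every field with $\|h-t\|\leq\Delta_k$:
\begin{itemize}
\item[(i)] every cube $Q$ of side $r_{k+1}$ satisfies $\Prob^*_Q(U_k(Q)>\eta_k)\leq\pi_k$;
\item[(ii)] if $L\geq1/\Delta_k$, then $\E_hU_k(\T_L)\leq\gamma_k$ for every choice of corner.
\end{itemize}
\end{Proposition}

We fix $t$ and prove this by induction on $k$. We use the isoperimetric inequality of the grid: a subset $H$ of $\{1,\dots,n\}^d$ with $j$ edges to its complement satisfies $\min(|H|,|H^c|)\leq Cnj$.

\subsection{The first scale}

Suppose a $0$-block contains $j$ edges that are not $\theta/4$-regular. Apply the isoperimetric inequality to the positions where $|X_z-1|\leq\theta/4$. It shows that, apart from $Cr_0j$ positions, either all $X_z$ are within $\theta/4$ of $1$ or all are within $\theta/4$ of $0$. So an impure $0$-block has $j\geq cr_0^{d-1}$. By (A3) with $\zeta=2\Delta_0$, a cube $\Lambda$ of fixed side $T$ satisfies
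$$
U_0(\Lambda)\leq Cr_0(\Delta_0+1/T)
$$
outside an event whose $\Prob^*_\Lambda$-probability tends to zero with $\nu$.

For $T=r_1$ this bound is $C/n_0\leq\eta_0$, which gives (i). For (ii), tile the torus by cubes of side $T\in[1/\Delta_0,2/\Delta_0)$. The bound becomes $Cr_0\Delta_0\leq Cn_0^{-1-7b}\leq\gamma_0/2$. This proves the case $k=0$. From here on $\nu$ is fixed.

By (A1), $\E_hX_z$ is nondecreasing in each coordinate of $h$. For constant fields it equals its spatial average, which is controlled by (ii). Comparing with the fields $t\pm\Delta_0$, we get
\begin{equation}\label{range}
-\theta\leq\E_hX_z\leq1+\theta\qquad\text{for all $z$, if }\|h-t\|\leq\Delta_0\text{ and }L\geq1/\Delta_0 .
\end{equation}

\subsection{Soft patterns and their amplification}

Assume proposition \ref{purity} at level $k$, and write $r=r_k$, $n=n_k$. We call the $k$-blocks {\it small} and the $(k+1)$-blocks {\it large}. A {\it sign field} is a function $v$ with values in $\{-1,0,1\}$ that is constant on each small block of the tiling. We write $v\cdot X=\sum_zv_zX_z$.

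\begin{Lemma}[A sample is an approximate subgradient]\label{subgradient}
Let $\Lambda$ be a cube of side $T\geq r_{k+1}$, let $\|h-t\|\leq\Delta_k$ and $0<\Delta\leq\Delta_k$. Outside an event of $\Prob^*_\Lambda$-probability at most $C_0e^{-n^d}$, all sign fields $v$ on $\Lambda$ satisfy
\begin{equation}\label{SG}
(t+\Delta v-h)\cdot X\leq F_T(t+\Delta v)-F_T(h)+C_1\bigl(r^{-3/2}+1/T\bigr)T^d .
\end{equation}
\end{Lemma}
\begin{proof}
Apply (A2) with $u=\sqrt{3C_0}\,r^{-d/2}$ and take a union bound over the $3^{(T/r)^d}$ sign fields. We have $\|h'-h\|^2\leq4\Delta_k^2\leq4r^{-2}$, and $r^{-d/2}\leq r^{-3/2}$ because $d\geq3$.
\end{proof}

For a large block $Q$, consider the fraction of its small blocks that are not high and the fraction that are not low. Let $e(Q)$ be the smaller of the two.

\begin{Lemma}[Large blocks are mostly homogeneous]\label{homogeneous}
On a torus of side $T\geq1/\Delta_k$, with $\|h-t\|\leq\Delta_k$, the average of $\E_he(Q)$ over the large blocks is at most $C\eta_k$.
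\end{Lemma}
\begin{proof}
If a high and a low small block share a face, then the block made of their two adjacent halves is impure, since $\theta<1/4$. Apply (ii) to the tiling and to its $d$ translates by $r/2$. The expected number of adjacent pairs of small blocks that are not both high and not both low is then at most $C\gamma_k(T/r)^d$. The isoperimetric inequality in each $Q$ gives the bound $Cn\gamma_k=C\eta_k$.
\end{proof}

A {\it pattern} of thickness $p$ on $\T_T$ is a sign field $\chi$ of the following kind. In each large block, either $\chi$ vanishes, or it equals $+1$ on a fraction $p$ of the small blocks and $-1$ on a fraction $p$. In the second case the large block is {\it active}. The {\it density} $\rho$ of the pattern is the fraction of active blocks, and $|\chi|=\rho pT^d$ is the number of positions where $\chi=1$. The pattern is {\it $\Delta$-soft} if
\begin{equation}
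F_T(t+\Delta\chi)-F_T(t)\geq\tfrac34\Delta|\chi| .
\end{equation}
Thus a pattern is soft when a field of size $\Delta$ suffices to interleave the two phases along it. Finally, a large block is {\it $p$-mixed} if at least a fraction $p$ of its small blocks are high and at least a fraction $p$ are low.

\begin{Lemma}[Amplification]\label{amplification}
Let $T\geq1/\Delta_k$. Let $\chi$ be a $\Delta$-soft pattern on $\T_T$ of density $\rho$, whose thickness $p\geq n^{-5b/2}$ is a power of two. Suppose that $A\Delta\leq\Delta_k$ and
\begin{equation}\label{large}
\rho p\Delta\geq C_1\bigl(r^{-3/2}+1/T\bigr).
\end{equation}
Then there is an $A\Delta$-soft pattern of thickness $p/4$ and density at least $\rho\sqrt\kappa/48$.
\end{Lemma}
\begin{proof}
Write $F=F_T$, $h=t+\Delta\chi$ and $\Delta'=A\Delta$. In this proof, mixed means $p/4$-mixed. Note that $\eta_k/p\leq n^{-b/2}$ is as small as we wish.

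\vskip0.15cm
\noindent{\it Step 1: choice of a sample.} Convexity and softness give $\chi\cdot\E_hX\geq\frac34|\chi|$. In an active block $Q$, replace the average of $X$ over each small block by $1$ if that block is high and by $0$ otherwise. Distinguishing whether $Q$ is mixed, has few high blocks, or has few low blocks, we find
$$
\frac1{p|Q|}\sum_{z\in Q}\chi_zX_z\leq\frac14+\frac34\mathbf 1(Q\text{ is mixed})+2\theta+\frac{2C_0}pU_k(Q).
$$
By (i) we have $\E_hU_k(Q)\leq2\eta_k$, so the last two terms have expectation at most $1/8$ together. Hence the expected proportion of active blocks that are mixed is at least $1/2$. With probability at least $1/3$ this proportion is at least $1/4$.

Call a large block {\it plain} if $e(Q)\leq\theta p/(4C_0)$. A plain block is of high or of low type, and it is not mixed. By lemma \ref{homogeneous} and Markov's inequality, with probability at least $9/10$ the fraction of large blocks that are not plain is at most $1/(10\kappa)$. With probability at least $9/10$, inequality \eqref{SG} holds with $\Delta'$ in place of $\Delta$.

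We fix one realization of $X$ with these three properties, and let $\rho'\geq\rho/4$ be its fraction of mixed blocks. From \eqref{SG}, \eqref{large}, $F(h)\geq F(t)$ and $\chi\cdot X\leq2C_0|\chi|$, we obtain for every sign field $v$
\begin{equation}\label{cheap}
F(t+\Delta'v)-F(t)\geq\Delta'\,v\cdot X-3C_0\Delta|\chi| .
\end{equation}
In each mixed block choose a fraction $p/4$ of high small blocks and a fraction $p/4$ of low ones, and give them the signs $+1$ and $-1$. This defines a pattern $\tilde\chi$.

\vskip0.15cm
\noindent{\it Step 2: translates.} Let $(X^l,\tilde\chi^l)$, $l=1,\dots,\kappa$, be translates of $(X,\tilde\chi)$ by independent uniform vectors whose coordinates are multiples of $r_{k+1}$. Each $X^l$ satisfies \eqref{cheap}. Let $\omega$ be the fraction of large blocks of $X$ that are plain of high type, and let $j(Q)$ be the number of translates in which $Q$ is plain of high type. Call $Q$ {\it useful} if it is mixed in exactly one translate, plain in all the others, and $|j(Q)-(\kappa-1)\omega|\leq\sqrt\kappa$.

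Given that $Q$ is mixed in translate $i$, the number $j(Q)$ is binomial with variance at most $\kappa/4$. Therefore $Q$ is useful with probability at least $\kappa\rho'(1-\frac1{10}-\frac14)\geq\kappa\rho'/2$. Fix translates for which the fraction of useful blocks is at least $\kappa\rho'/2$.

Let $Q$ be useful and mixed in translate $i$, and let $V_Q$ be the support of $\tilde\chi^i$ in $Q$. On $V_Q$ define $v^i=\tilde\chi^i$. For $l\neq i$ define $v^l=+1$ on $V_Q$ if $Q$ is of high type in $X^l$, and $v^l=-1$ if it is of low type. Outside the sets $V_Q$ all $v^l$ vanish. Their common support has size $2S$, where
\begin{equation}\label{S}
S\geq\frac p4\cdot\frac{\kappa\rho'}2\,T^d\geq\frac{\kappa|\chi|}{32}.
\end{equation}
Write $v^+$ for the positive part of $v$. By the definitions of high, low and plain, the average of $|X^l_z-(v^l_z)^+|$ over each $V_Q$ is at most $2\theta$.

\vskip0.15cm
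\noindent{\it Step 3: sorting.} Define the deficit of a sign field by
$$
D(v)=\sum_z\bigl(v_z^++\theta|v_z|\bigr)-\frac{F(t+\Delta'v)-F(t)}{\Delta'} .
$$
By \eqref{range}, setting some coordinates of $v$ to zero does not increase $D$. In particular $D\geq D(0)=0$. Inequality \eqref{cheap} for $X^l$ gives $D(v^l)\leq6\theta S+3C_0|\chi|/A$. So \eqref{S} and \eqref{constants} imply
$$
\sum_{l=1}^\kappa D(v^l)\leq\Bigl(6\theta\kappa+\frac{96C_0}A\Bigr)S\leq\frac S8 .
$$

Let $v^{(1)}\geq\dots\geq v^{(\kappa)}$ be the fields obtained by sorting the values of $v^1,\dots,v^\kappa$ at each position. They can be reached by repeatedly replacing two fields by their pointwise maximum and minimum. Such a replacement does not increase the total deficit, because the mixed derivatives of $F$ are nonnegative. Hence $\sum_jD(v^{(j)})\leq S/8$.

On a useful block $Q$ that is mixed in translate $i$, the field $v^{(j(Q)+1)}$ coincides with $\tilde\chi^i$. Let $\chi_j$ be the restriction of $v^{(j+1)}$ to the useful blocks with $j(Q)=j$. It is a pattern of thickness $p/4$, and $D(\chi_j)\leq D(v^{(j+1)})$. Since $\sum_j|\chi_j|=S$, we get
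$$
\sum_j\bigl(|\chi_j|-4D(\chi_j)\bigr)\geq S/2 .
$$
At most $3\sqrt\kappa$ of the $\chi_j$ are nonzero. So one of them satisfies $|\chi_j|-4D(\chi_j)\geq S/(6\sqrt\kappa)$. It has $D(\chi_j)\leq|\chi_j|/4$, hence it is $\Delta'$-soft. By \eqref{S} its density is at least $\sqrt\kappa\,\rho'/12\geq\sqrt\kappa\,\rho/48$.
\end{proof}

\begin{Lemma}[Absence of soft patterns]\label{nosoft}
Let $T\geq1/\Delta_k$ and $\Delta=n^{-2b}\Delta_k$. No pattern on $\T_T$ of thickness $p_k$ and density $\rho\geq n^{-2}$ that satisfies \eqref{large} is $\Delta$-soft.
\end{Lemma}
\begin{proof}
Suppose there is such a pattern. Each application of lemma \ref{amplification} multiplies the density by at least $A^{2/b}$, multiplies the field by $A$, and divides the thickness by $4$. Thus \eqref{large} is preserved. Let $j$ be the first integer with $A^j>n^b$. During the first $j$ applications the field stays below $An^{-b}\Delta_k\leq\Delta_k$, and the thickness stays above $n^{-2b}/8\geq n^{-5b/2}$. So all of them are legitimate. They produce a pattern of density greater than one, which is impossible.
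\end{proof}

\subsection{The induction step}

Let $\|h-t\|\leq\Delta_{k+1}$, and let $\Lambda$ be a cube of side $T\geq1/\Delta_k$. Take $\Delta$ as in lemma \ref{nosoft}. Suppose that $\rho_0\geq n^{-2}$ satisfies
\begin{equation}\label{rho0}
\rho_0p_k\Delta\geq C(\Delta_{k+1}+1/T)
\end{equation}
for a large enough $C$. We claim that, outside the exceptional event of lemma \ref{subgradient}, the fraction of $p_k$-mixed large blocks in $\Lambda$ is less than $\rho_0$.

Otherwise there is a pattern $\chi$ of thickness $p_k$ and density at least $\rho_0$, equal to $+1$ only on high blocks and to $-1$ only on low blocks. It satisfies \eqref{large}, by \eqref{imryma} and \eqref{rho0}. Since $\chi\cdot X\geq(1-2\theta)|\chi|$, inequality \eqref{SG} gives
$$
F_T(t+\Delta\chi)-F_T(t)\geq(1-2\theta)\Delta|\chi|-\bigl(2C_0\Delta_{k+1}+C_1r^{-3/2}+C_1/T\bigr)T^d\geq\tfrac34\Delta|\chi| .
$$
This contradicts lemma \ref{nosoft} and proves the claim.

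A large block that is not $p_k$-mixed and has $U_k(Q)\leq\eta_k$ is high or low at level $k+1$. This is how $\theta_{k+1}$ was defined. Write $n'=n_{k+1}$, and note that
$$
p_k\Delta\geq\tfrac12n'^{-3b}\Delta_k,\qquad\Delta_{k+1}=n'^{-1-7b}\Delta_k .
$$

\noindent{\it Proof of (ii) at level $k+1$.} Take for $\Lambda$ the whole torus, so that $T\geq1/\Delta_{k+1}$, and let $\rho_0=\gamma_{k+1}/2\geq n^{-2}$. Then $\rho_0p_k\Delta\geq\frac14n'^b\Delta_{k+1}$, so \eqref{rho0} holds. Using (i) at level $k$,
$$
\E_hU_{k+1}\leq\gamma_{k+1}/2+C_0e^{-n^d}+\pi_k\leq\gamma_{k+1}.
$$

\noindent{\it Proof of (i) at level $k+1$.} Take $T=r_{k+2}\geq1/\Delta_k$ and $\rho_0=\eta_{k+1}/2$. Then $\rho_0p_k\Delta\geq\frac14n'^{-6b}\Delta_k$, while $\Delta_{k+1}\leq1/T\leq n'^{-1/2}\Delta_k$. So \eqref{rho0} holds again. Suppose that $U_{k+1}(\Lambda)>\eta_{k+1}$ and the exceptional event does not occur. Then more than $\eta_{k+1}n'^d/2>3^d$ large blocks have $U_k(Q)>\eta_k$, and two of them are at distance at least $r_{k+1}$. By \eqref{product},
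$$
\Prob^*_\Lambda\bigl(U_{k+1}(\Lambda)>\eta_{k+1}\bigr)\leq C_0e^{-n^d}+n'^{2d}\pi_k^2\leq\pi_{k+1}.
$$
This completes the proof of proposition \ref{purity}.

\subsection{The jump}

Let $f$ be differentiable at a point $t$ with $|t-t_*|\leq\Delta_0$. Apply (A2) to a $k$-block with $h=t$ and $h'=t\pm\zeta$, and let $k\to\infty$ and then $\zeta\to0$. We find that the average of $X$ over a $k$-block tends to $f'(t)$ in probability, uniformly in the block and the torus. By (ii), some $k$-block is high or low with probability at least $1-\gamma_k$. Therefore $f'(t)$ is within $\theta$ of $0$ or of $1$.

By (A4) and convexity, if $\nu$ is large then the one-sided derivatives of $f$ are below $1/2$ at $t_*-\Delta_0/2$ and above $1/2$ at $t_*+\Delta_0/2$. Let $t_c=\inf\{t:f'(t+)>1/2\}$. Approaching $t_c$ from either side through points of differentiability gives theorem \ref{criterion}. \qed

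\section{Proofs of theorems \ref{main} and \ref{length}}\label{proofs}

Take any sequence of ensembles along which $N\to\infty$ and $\alpha\to\infty$. We apply theorem \ref{criterion} with $t_*=\lambda_*$, $\zeta_0=\lambda_*/2$ and
\begin{equation}\label{normalize}
X_z=\frac{m_z-m_-}{m_+-m_-},
\end{equation}
replacing $F_L$ by $(F_L-m_-\sum_zh_z)/(m_+-m_-)$. The planted assignment is part of the disorder. As the normalization is affine, we check the hypotheses in terms of $m_z$ and $F_L$. Hypothesis (A1) follows from \eqref{first}, \eqref{second} and \eqref{cut}. All constants below are independent of $N$ and $\alpha$.

\subsection{Boundary conditions and concentration}

Let $\Lambda$ be a cube of side $T$. Build a system on $\T_T$ from the planted values and the constraints of $\Lambda$, by reducing positions modulo $T$. Let $\mu_T$ be its Gibbs measure.

The exponents of $\mu_T$ and $\mu^\tau_\Lambda$ differ only through the constraints at $O(T^{d-1})$ positions, and the two versions of $m_z$ agree at all other positions. These boundary terms consist of a part bounded by $CNT^{d-1}$ and a Gaussian part of variance at most $CNT^{d-1}$. They involve at most $CNT^{d-1}$ spins. A union bound over the values of these spins gives a random variable $W$ such that, for every $\tau$,
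\begin{equation}\label{surface}
\text{the law of $\sigma_\Lambda$ under $\mu^\tau_\Lambda$ is at most }e^W\mu_T,
\end{equation}
and such that, for $x\geq0$,
\begin{equation}\label{Wtail}
\Prob\bigl(W>C_2NT^{d-1}+x\bigr)\leq\exp\bigl(-N-x^2/(C_2NT^{d-1})\bigr).
\end{equation}

On $\T_T$ we also have
\begin{equation}\label{conc}
\Prob\bigl(|\ln Z-\E\ln Z|>x\bigr)\leq4\exp\bigl(-x^2/(CNT^d)\bigr).
\end{equation}
Indeed, by gauge invariance we may fix $\sigma^*$. As a function of $(g_{cz})$, $\ln Z$ has squared Lipschitz constant at most $\sum_{z,c}\beta_z^2\leq CNT^d$. After averaging over $(g_{cz})$, resampling one constraint changes it by at most $C\beta_z^2$, by Jensen's inequality, and $\sum_{z,c}\beta_z^4\leq CNT^d$. Gaussian concentration and the bounded difference inequality give \eqref{conc}. The Gaussian concentration applies equally to sums restricted to a set of assignments.

\subsection{Verification of (A2)}

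Work first on $\T_T$. Let $H,H'$ be the exponents in \eqref{Z} for the fields $h,h'$, with the same constraints, $\sigma^*$ and $(g_{cz})$. Let $Z,Z'$ be the partition functions, and put $\delta_z=\beta_z'-\beta_z$. Then $\Gamma=\sum_{z,c}\delta_z^2$ is at most $CNT^d\|h'-h\|^2$.

For a Gibbs sample $\sigma$ at field $h$, define $\tilde g_{cz}=J_{cz}\psi_{cz}(\sigma)-\beta_z$. By the Nishimori identity, the $\tilde g_{cz}$ are independent standard Gaussians under the joint law of the disorder and $\sigma$. Abbreviate $\psi=\psi_{cz}(\sigma)$ and $\psi^*=\psi_{cz}(\sigma^*)$. Substituting $g_{cz}\psi=\tilde g_{cz}+\beta_z(1-\psi\psi^*)$ gives the identity
$$
H'-H=\frac N2\sum_z(h_z'-h_z)m_z-\sum_{z,c}\frac{\delta_z^2}2(1-\psi\psi^*)+\sum_{z,c}\delta_z\tilde g_{cz}.
$$
We have $\langle e^{H'-H}\rangle=Z'/Z$ and $\E\langle e^{-\sum\delta_z\tilde g_{cz}}\rangle=e^{\Gamma/2}$. By Markov's inequality, with joint probability at least $1-2e^{-x}$,
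\begin{equation}\label{torusA2}
\frac N2\sum_z(h'_z-h_z)m_z\leq\ln\frac{Z'}Z+\frac32\Gamma+2x .
\end{equation}

Now discard the disorder for which $W>C_2NT^{d-1}+NuT^d/20$, or for which $\ln(Z'/Z)$ exceeds its mean by $NuT^d/5$. By \eqref{Wtail} and \eqref{conc}, this has probability at most $Ce^{-cu^2T^d}$. Take $x=C_2NT^{d-1}+NuT^d/10$. By \eqref{surface}, the remaining disorder contributes at most $2e^{-NuT^d/20}$ to the $\Prob^*_\Lambda$-probability that \eqref{torusA2} fails. Multiplying \eqref{torusA2} by $2/N$ and adding $O(T^{d-1})$ for the boundary positions gives (A2).

\subsection{Verification of (A3) and (A4)}

Here $T$ is fixed, we work on $\T_T$, and $o(1)$ refers to $N,\alpha\to\infty$. Apply Hoeffding's inequality with a union bound over the $4^{w^dN}$ pairs of assignments of each window. With probability $1-o(1)$,
\begin{equation}\label{kernel}
|m_z(\sigma,\sigma')-\xi(\bar q_z(\sigma,\sigma'))|\leq\sqrt{6w^d/\alpha}\qquad\text{for all }z,\sigma,\sigma'.
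\end{equation}
We use two versions of Guerra's interpolation \cite{Guerra}. Both rely on
\begin{equation}\label{tangent}
\xi(x)-x\xi'(q)\geq\xi(q)-q\xi'(q),\qquad x,q\in[0,1].
\end{equation}
Negative overlaps are excluded by the following two known facts, valid for each $\epsilon>0$ with constants that depend only on $\epsilon$.

\vskip0.15cm
\noindent{\it Pinning} (see e.g.\ \cite{CKPZ}). There is $n_0$ with the following property for every law on $\{\pm1\}^N$. Reveal a sample at independent uniform coordinates, their number being uniform in $\{0,\dots,n_0\}$. Then the conditional covariances satisfy $\E N^{-2}\sum_{i,j}\mathrm{Cov}(\sigma_i,\sigma_j)^2\leq\epsilon$.

\vskip0.15cm
\noindent{\it Talagrand's positivity principle} \cite{Panchenko}. On every hypercube there is a random function $G$, which is a mixture of centered Gaussian processes of variance at most $C(\epsilon)$, with the following property. For every probability measure $\mu$, two independent samples from the measure proportional to $e^G\mu$ have overlap below $-\epsilon$ with probability at most $\epsilon$, on average over $G$.

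\vskip0.25cm
\noindent{\bf Lower bound.} This is the interpolation on the Nishimori line \cite{KM}. Fix $q\in[0,1]$ and $s=\lambda\xi'(q)$. For $u\in[0,1]$, give the constraints the field $u\lambda$, and observe each planted value in Gaussian noise with signal to noise ratio $(1-u)s$. Also pin independently at each position, which changes the normalized free entropy by $o(1)$.

At $u=0$ the free entropy per position is $\varphi(s)+o(1)$. Its derivative in $u$ is $\E\langle\lambda m_z-s\bar q_z\rangle$. The overlap $q_y$ of two Gibbs samples has nonnegative Gibbs mean, and by pinning its Gibbs variance is at most $2\sqrt\epsilon$ on average. By the Nishimori identity, the negative part of $\bar q_z$ therefore has expectation $O(\epsilon^{1/4})$. Use \eqref{kernel} and \eqref{tangent}, integrate over $u$, and let $\epsilon\to0$. This gives
\begin{equation}\label{lower}
T^{-d}F_T(\lambda)\geq\max_q\Phi_\lambda(q)-o(1).
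\end{equation}

\vskip0.15cm
\noindent{\bf Upper bound at a fixed overlap profile.} We adapt the bound of \cite{EK} on the Franz-Parisi potential. Condition on $\sigma^*$, which we may take to be identically one, and on constraints satisfying \eqref{kernel}. Let $\mathcal A$ be the set of assignments with a prescribed profile $(q_y)$, and let $Z(\mathcal A)$ be the sum \eqref{Z} restricted to $\mathcal A$, at $h\equiv\lambda$. For this profile put
$$
Q_z=|\bar q_z|,\qquad S_z=\lambda\xi'(Q_z).
$$
Let $s_y$ and $s'_y$ be the averages of $S_z$ and of $\mathrm{sgn}(\bar q_z)S_z$ over the windows that contain $y$. Then $|s'_y|\leq s_y$, $\sum_ys_y=\sum_zS_z$ and $\sum_ys'_yq_y=\sum_zS_zQ_z$.

On $\mathcal A$ the exponent equals $N\lambda\sum_z(\xi(\bar q_z)-\frac12)+o(N)$, plus a Gaussian process with covariance $N\lambda\sum_zm_z(\sigma,\sigma')$. Interpolate between this process and $Y(\sigma)=\sum_{i,y}\sqrt{s_y}\,g_{iy}\sigma_{iy}$, where the $g_{iy}$ are independent standard Gaussians. The covariance of $Y$ is $N\sum_zS_z\bar q_z(\sigma,\sigma')$. Add an independent positivity perturbation in each window; this changes $\E\ln Z(\mathcal A)$ by $O(1)$. Gaussian integration by parts, \eqref{kernel} and \eqref{tangent} give
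\begin{multline*}
\frac2N\E\ln Z(\mathcal A)\leq\sum_z\bigl[2\lambda\xi(\bar q_z)-S_z+S_zQ_z-\lambda\xi(Q_z)\bigr]\\
+\frac2N\E\ln\Bigl(2^{-NT^d}\sum_{\sigma\in\mathcal A}e^{Y(\sigma)}\Bigr)+o(1),
\end{multline*}
uniformly in the profile. In the last sum, insert the factor $\exp(\sum_{i,y}s'_y\sigma_{iy}-N\sum_zS_zQ_z)$, which equals one on $\mathcal A$, and then drop the restriction to $\mathcal A$. The function $x\mapsto\E\ln\cosh(x+\sqrt{s_y}\,g)$ is even and convex. So the last term is at most $\sum_y(\varphi(s_y)+s_y)-2\sum_zS_zQ_z$.

Next, $\varphi''$ is bounded below on $[0,\lambda\xi'(1)]$. Since $w\geq2$, any two neighbors $z\sim z'$ enter a common average $s_y$. Hence
$$
\sum_y\varphi(s_y)\leq\sum_z\varphi(S_z)-c\sum_{z\sim z'}(S_z-S_{z'})^2 .
$$
Collecting terms, we obtain
\begin{equation}\label{upper}
\frac2N\E\ln Z(\mathcal A)\leq\sum_z\Bigl[\Phi_\lambda(Q_z)-2\lambda\bigl(\xi(Q_z)-\xi(\bar q_z)\bigr)\Bigr]-c\sum_{z\sim z'}(S_z-S_{z'})^2+o(1).
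\end{equation}

\vskip0.15cm
\noindent{\bf Conclusion.} We have $\xi(\bar q_z)\leq\xi(Q_z)$, and there are at most $(N+1)^{T^d}$ profiles. So \eqref{lower}, \eqref{upper} and concentration give $T^{-d}F_T(\lambda)\to\max_q\Phi_\lambda(q)$. Together with \eqref{cut}, this proves (A4).

Now take $\lambda=\lambda_*$, and compare the right hand side of \eqref{upper} with $T^d\max\Phi_{\lambda_*}$. The loss is a sum of nonnegative continuous terms. The terms attached to an edge and to its endpoints all vanish only if $\xi(\bar q_z)=\xi(\bar q_{z'})\in\{m_-,m_+\}$. This is where we use the two-phase condition, along with $\xi'(q_-)\neq\xi'(q_+)$. By compactness and \eqref{kernel}, there is $c_\theta>0$ such that a profile containing an assignment with $j$ edges that are not $\theta$-regular loses at least $c_\theta j$, once $\alpha$ is large.

Changing the field by at most $\zeta$ changes $\frac2N\E\ln Z(\mathcal A)$ and $F_T$ by at most $3\zeta T^d$. So, by \eqref{lower} and concentration, with probability $1-o(1)$ we have for all $j$
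$$
\mu_T(\text{at least $j$ edges are not $\theta$-regular})\leq\exp\Bigl(-\frac N2\bigl(c_\theta j-7\zeta T^d\bigr)\Bigr).
$$
Combining this with \eqref{surface} and with \eqref{Wtail} at $x=0$ proves (A3). Theorem \ref{criterion} now applies along every sequence with $N,\alpha\to\infty$, and theorem \ref{main} follows. \qed

\subsection{Proof of theorem \ref{length}}

We use the normalization \eqref{normalize} for $F_L$, $f$ and $\mathcal C$, so that $\ell(\lambda)$ is defined by the level $1/2$. We take $a=\epsilon/4$ and require also $\theta<4^{-d}/22$.

\vskip0.15cm
\noindent{\it Above the threshold.} For every $\ell$ and all large $L$, we have $\mathcal C(\ell,\lambda)\geq L^{-d}F_L'(\lambda)$. So $\mathcal C(\ell,\lambda)\geq f'(\lambda_c+)\geq1-\theta$ for $\lambda>\lambda_c$. By continuity this also holds at $\lambda_c$.

\vskip0.15cm
\noindent{\it Upper bound.} Let $\lambda=\lambda_c-\Delta$. Reveal $\sigma^*$ outside $B_\ell$, and keep the constraints whose window meets $B_\ell$. The free entropy of this system is convex in $\lambda$. By the argument for \eqref{cut}, it differs from $|B_\ell|f(\lambda)$ by $O(\ell^{d-1})$. Compare its derivative at $\lambda$ with the slope of its chord over $[\lambda,\lambda_c]$. The average of $\E X_z$ over the retained positions is then at most $\theta+C/(\ell\Delta)$. Each term of this average is at least $\mathcal C(2\ell+w,\lambda)$, because $B_\ell\subset z+B_{2\ell+w}$. Hence $\ell(\lambda)\leq C/\Delta$.

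\vskip0.15cm
\noindent{\it Lower bound.} Let $\Delta_{k+1}<\Delta\leq\Delta_k$. In every $k$-block of a large torus, set $h=\lambda_c-\Delta$ on a subcube of side $r_k/2$, placed in the same way in each block, and set $h=\lambda_c+\Delta$ elsewhere. The mean of $h$ is $\bar h=\lambda_c+s$ with $s\geq\Delta/2$. Convexity and translation invariance give $F_L(h)\geq F_L(\bar h)$. Therefore
$$
F_L(\bar h)-F_L(\lambda_c)\leq F_L(h)-F_L(\lambda_c)\leq s\sum_z\E_hX_z+(h-\bar h)\cdot\E_hX .
$$
The left hand side is at least $(1-\theta-o(1))sL^d$ as $L\to\infty$. The function $h-\bar h$ has mean zero on each $k$-block and is bounded by $2\Delta$. So proposition \ref{purity}(ii), with $t=\lambda_c$, bounds the last term by $2\Delta(\theta+C_0\gamma_k)L^d\leq4\theta\Delta L^d$. It follows that the spatial average of $\E_hX_z$ is at least $1-10\theta$.

The central cubes of side $r_k/4$ of our subcubes fill a fraction $4^{-d}$ of the torus. By \eqref{range}, one of their positions has $\E_hX_z\geq1-11\cdot4^d\theta>1/2$. Now reveal $\sigma^*$ outside $z+B_{r_k/16}$. This can only increase $\E_hX_z$, and all the constraints that still matter have field $\lambda_c-\Delta$. Thus $\ell(\lambda_c-\Delta)>r_k/16$. By \eqref{imryma} we have $r_k\geq c\Delta^{-1/(1+3a)}$, so $r_k/16\geq\Delta^{-1+\epsilon}$ for small $\Delta$. \qed

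\section{Conclusion}

For the planted Boolean ensembles studied here, a two-phase discontinuous transition is not an artifact of the limit $N\to\infty$. At large constraint density it is already present at finite $N$ in three dimensions, with a diverging point-to-set length. The only mean field input is the pair of bounds \eqref{lower}, \eqref{upper} in a cube of fixed size. Everything at larger scales follows from theorem \ref{criterion}, which does not refer to a particular model.

Several questions remain. We needed large $\alpha$ in order to describe the phases by a scalar overlap, and Gaussian weights in order to prove (A1) and (A2). Hard constraints at small density, coloring in particular, would require substitutes for both. Our amplification argument does not cover points where three phases coexist. We have not estimated relaxation times, which \cite{KZ} predicts to diverge in an activated way at $\lambda_c$. Finally, the corresponding question for couplings without a planted assignment is not addressed by our method, since the inequalities that follow from \eqref{second} are special to the Nishimori line.

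\appendix

\section{The potentials of $K$-XORSAT and $K$-SAT}\label{app}

We prove proposition \ref{examples}. In both models $\xi'(q)$ is a positive multiple of $(x_0+q)^{K-1}$, with $x_0=0$ for $K$-XORSAT and $x_0=1$ for $K$-SAT. Parametrize $q\in(0,1)$ by $q=\varphi'(s)$ with $s>0$. By \eqref{Phiprime}, $\Phi'_\lambda(q)$ has the sign of $\lambda-\lambda(s)$, where $\lambda(s)=s/\xi'(\varphi'(s))$ is the van der Waals curve. With $u=\ln s$,
$$
\frac{d\ln\lambda(s)}{du}=1-(K-1)G,\qquad G=\frac{s\varphi''(s)}{x_0+\varphi'(s)} .
$$

A Gaussian change of measure gives $\varphi''(s)=e^{-s/2}\,\E\cosh^{-3}(\sqrt s\,g)$. Writing $|g|=e^v$, the last expectation is a multiple of
$$
\int\cosh^{-3}(e^{u/2+v})\,e^{v-e^{2v}/2}\,dv .
$$
The integrand is jointly log-concave in $(u,v)$, so the integral is log-concave in $u$ by Pr\'ekopa's theorem \cite{Prekopa}. Hence $R=\frac d{du}\ln(s\varphi''(s))$ satisfies $dR/du\leq-s/2<0$.

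Now $\frac d{du}\ln G=R-G$. At a critical point of $G$, the second derivative of $\ln G$ therefore equals $dR/du$, which is negative. So $G$ has at most one critical point, and it is a maximum. Moreover $G\to0$ as $s\to\infty$. It follows that $\lambda(s)$ decreases on at most one interval and increases elsewhere, with $\lambda(s)\to\infty$ as $s\to\infty$. Thus $\Phi_\lambda$ has at most two local maxima.

\vskip0.15cm
\noindent{\it $K$-XORSAT.} Here $G\to1$ and $\lambda(s)\to\infty$ as $s\to0$, because $K\geq3$. The point $q=0$ is always a local maximum, with $\Phi_\lambda(0)=0$. A second one exists for $\lambda>\lambda_1=\min_s\lambda(s)$. Its height is negative for $\lambda$ near $\lambda_1$, since $\Phi_{\lambda_1}$ is strictly decreasing. Its height is positive for large $\lambda$, since $\Phi_\lambda(1)\geq\lambda-2\ln2$. By continuity the two heights are equal at some $\lambda_*$.

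\vskip0.15cm
\noindent{\it $K$-SAT.} Here $G$ does not depend on $K$, and $G\to0$, $\lambda(s)\to0$ as $s\to0$. Suppose $(K-1)\max G>1$, which holds for all large $K$. Then $\lambda(s)$ rises to a local maximum $\lambda_2$, falls to a local minimum $\lambda_1$, and rises again. There are exactly two local maxima of $\Phi_\lambda$ for $\lambda_1<\lambda<\lambda_2$. Between their limiting locations, $\Phi_\lambda$ is strictly decreasing at $\lambda=\lambda_1$ and strictly increasing at $\lambda=\lambda_2$. So again the two heights are equal at some $\lambda_*$. \qed

\end{document}
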